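# The Pareto gap of permissible quantum extensions of classical games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to Pareto optimality a single Eisert–Wilkens–Lewenstein extension can bring all $2\times2$ games with payoffs in $[0,1]$. The Pareto gap of an extension is the amount that, in the worst game, both players could still gain by replacing the best Nash equilibrium with a lottery over the outcomes. Under the invariance criterion of Frąckiewicz, Gorczyca-Goraj and Szopa, the smallest gap is shown to be $1/2$, and four strategies attain it. The criterion is then dropped, and each player receives $n$ unitary strategies, including the two classical ones, acting on a qubit and a $k$-level ancilla. The usual scheme is the case $k=1$. The smallest gap of an extension invariant under isomorphisms of the classical game is proved to be $1/n+1/k^3$, up to absolute constant factors. The lower bound covers mixed equilibria and does not need invariance. The upper bound uses pure equilibria and maximally entangled ancillas.

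## 1 Introduction

The Eisert–Wilkens–Lewenstein (EWL) scheme [1] enlarges a $2\times2$ game by letting the players apply unitary operations to entangled qubits. Much of its appeal comes from the prospect of equilibria that are better for both players than the classical ones. Whether they appear depends on which operations are allowed [2]. Frąckiewicz [3] proposed that renumbering the strategies of the classical game should change the quantum game only by an isomorphism. Extensions with this property are called permissible. Those with three strategies were studied in [4]. Frąckiewicz, Gorczyca-Goraj and Szopa [5] proved a sufficient criterion for permissibility and derived from it five classes of four-strategy extensions. Their stated motivation includes equilibria that lie closer to Pareto optimality.

The Prisoner's Dilemma with payoffs $5,3,1,0$ shows what has been achieved. A permissible three-strategy extension raises the equilibrium payoff from $1$ to $9/4$ [4]. The four-strategy classes have pure equilibria paying $5/2$ to each player, but no fully cooperative one [6]. For the full set $\mathsf{SU}(2)$, mixed equilibria were studied by Landsburg [7] and, more recently, in [8]. An extension, however, is a rule that applies to every classical game. We know of no earlier determination of how much efficiency one such rule can guarantee for all games at once.

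The closest classical results are the commitment folk theorem [9] and the mechanisms of Laslier, Núñez and Sanver [10]. The former reaches all feasible, individually rational payoffs by means of an unlimited supply of commitment devices. The latter select outcomes that are efficient among the pure outcomes. Here the resources are bounded, and an equilibrium is compared with all lotteries.

Our goal is to find the best guarantee. We measure it by the Pareto gap: the joint gain left unrealized by the best equilibrium of the worst game with payoffs in $[0,1]$. Under the criterion of [5], the optimal gap is $1/2$, and further strategies do not lower it. Permissibility itself allows much more, provided that the players hold entangled ancillas. With at most $n$ strategies and ancillas of dimension at most $k$, the optimal gap satisfies

$$10^{-6}\Big(\frac1n+\frac1{k^3}\Big)\le\varepsilon(n,k)\le C\Big(\frac1n+\frac1{k^3}\Big) \tag{1}$$

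for an absolute constant $C$. The lower bound in $k$ also holds for infinite closed strategy sets. In particular, no such set containing the classical strategies gives every game a Pareto-optimal equilibrium, either in the usual scheme or with finite-dimensional ancillas.

Section 2 introduces the scheme and the Pareto gap, and settles the case of the criterion. Section 3 proves the lower bound, using perturbations of Matching Pennies. Section 4 constructs permissible extensions that match it. Borrowed techniques are credited where they are used.

## 2 Preliminaries

This section collects the notions from classical and quantum game theory needed below.

### 2.1 Classical game theory

We consider bimatrix games

$$\Gamma=\begin{pmatrix}\Delta_{00}&\Delta_{01}\\ \Delta_{10}&\Delta_{11}\end{pmatrix},\qquad \Delta_{ij}=(a_{ij},b_{ij})\in\mathbb R^2 .$$

A *lottery* $\pi$ is a probability distribution on the outcomes $00,01,10,11$. Its expected payoffs are $u_1(\pi)$ and $u_2(\pi)$. The uniform lottery is denoted by $\bar\pi$.

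**Definition 1.** Two games with payoff functions $u_1,u_2$ and $u'_1,u'_2$ are *strongly isomorphic* if there are bijections $\varphi_1,\varphi_2$ between the respective strategy sets such that $u_i(s,t)=u'_i(\varphi_1(s),\varphi_2(t))$ for all $s,t$ and $i=1,2$.

The games obtained from $\Gamma$ by swapping rows, columns, or both are denoted by $\Gamma^1,\Gamma^2,\Gamma^3$.

**Definition 2.** The *Pareto gap* of a lottery $\pi$ in $\Gamma$ is

$$g_\Gamma(\pi)=\max_{\pi'}\ \min_{i=1,2}\big(u_i(\pi')-u_i(\pi)\big),$$

where $\pi'$ ranges over all lotteries.

The gap is nonnegative. It vanishes exactly when $\pi$ is weakly Pareto optimal.

**Example 1.** For $0<\theta<1/2$, the Prisoner's Dilemma

$$\begin{pmatrix}(1-\theta,1-\theta)&(0,1)\\(1,0)&(\theta,\theta)\end{pmatrix} \tag{2}$$

has a unique Nash equilibrium, whose gap is $1-2\theta$. Classical play can therefore have a gap arbitrarily close to $1$.

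### 2.2 Eisert–Wilkens–Lewenstein scheme with ancillas

Let $X,Y,Z$ be the Pauli matrices, and let $J=(I\otimes I+iX\otimes X)/\sqrt2$. Direct calculation gives

$$J(Z\otimes I)J^\dagger=Y\otimes X,\qquad J(I\otimes Z)J^\dagger=X\otimes Y,\qquad J(Z\otimes Z)J^\dagger=Z\otimes Z. \tag{3}$$

**Definition 3.** An *extension* $\mathcal E$ consists of a state of two ancillas $\mathbb C^k\otimes\mathbb C^k$ and a closed set $S$ of unitary operators on $\mathbb C^2\otimes\mathbb C^k$. The set $S$ must contain the classical strategies $I$ and $iX$, which act on the qubit alone.

Two qubits are prepared in the state $J|00\rangle$. Each player holds one qubit and one ancilla, and the players apply $s,t\in S$, respectively. The qubits then pass through $J^\dagger$ and are measured in the computational basis. This gives a lottery $P(s,t)$. The game $\Gamma_{\mathcal E}$ has payoffs $u_i(P(s,t))$.

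For $k=1$ this is the scheme of [5], whose lotteries we denote by $P_0$. With

$$U(\theta,\alpha,\beta)=\begin{pmatrix}e^{i\alpha}\cos\frac\theta2& ie^{i\beta}\sin\frac\theta2\\ ie^{-i\beta}\sin\frac\theta2& e^{-i\alpha}\cos\frac\theta2\end{pmatrix},$$

one has

$$P_0(U,I)=\big(\cos^2\alpha\cos^2\tfrac\theta2,\ \sin^2\beta\sin^2\tfrac\theta2,\ \cos^2\beta\sin^2\tfrac\theta2,\ \sin^2\alpha\cos^2\tfrac\theta2\big). \tag{4}$$

Every lottery is of this form. Moreover, $P_0(I,U)=P_0(U,I)^{\top}$, where $\top$ exchanges the outcomes $01$ and $10$.

Mixed strategies are probability measures on $S$. Since $S$ is compact and the payoffs are continuous, a mixed Nash equilibrium exists [11].

**Definition 4.** An extension is *permissible* if, for every $\Gamma$, the game $\Gamma_{\mathcal E}$ is strongly isomorphic to $\Gamma^i_{\mathcal E}$ for $i=1,2,3$. The *Pareto gap* of an extension is

$$\varepsilon(\mathcal E)=\sup_\Gamma\ \inf_{(\mu,\nu)}\ g_\Gamma(P(\mu,\nu)).$$

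Here $\Gamma$ ranges over games with payoffs in $[0,1]$, and $(\mu,\nu)$ over the Nash equilibria of $\Gamma_{\mathcal E}$. For $n\ge2$ and $k\ge1$, let $\varepsilon(n,k)$ be the infimum of $\varepsilon(\mathcal E)$ over permissible extensions with $|S|\le n$ and ancilla dimension at most $k$.

The criterion of [5, Proposition 2] uses the map $\varphi(U(\theta,\alpha,\beta))=U(\pi-\theta,2\pi-\beta,\pi-\alpha)$. This is $\varphi(U)=-iXU$, a formula that makes sense for every $k$. The criterion requires that $S$ and $\varphi(S)$ determine the same classes of payoff-equivalent strategies. Two strategies of a player are payoff equivalent if, in every game, they yield the same payoffs against each member of $S$. The five classes of [5] satisfy the criterion, and so does $\mathsf{SU}(2)$.

**Proposition 1.** *Every extension satisfying the criterion has Pareto gap at least $1/2$. The extension with $k=1$ and $S=\{I,iX,iY,iZ\}$, which belongs to class A of [5], has gap exactly $1/2$.*

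*Proof.* The operators $X\otimes I$ and $I\otimes X$ commute with $J$. A player who replaces $s$ by $\varphi(s)$ therefore flips her own output bit and leaves the other unchanged. By the criterion, this cannot be profitable at an equilibrium.

In game (2) we have $a_{ij}=(1-\theta)(1-j)+\theta i$ and $b_{ij}=a_{ji}$. Thus, at an equilibrium, each output bit equals $1$ with probability at least $1/2$. Each payoff is then at most $(1+\theta)/2$. Comparison with the outcome $00$ gives a gap of at least $(1-3\theta)/2$, and we let $\theta\to0$.

For the Pauli strategies, each row and each column of the $4\times4$ table of lotteries contains every pure outcome once. Uniform mixing is therefore an equilibrium with lottery $\bar\pi$. Suppose that $g_\Gamma(\bar\pi)>1/2$, as witnessed by a lottery $\pi$. For a player $i$, let $A_t$ be the set of outcomes that pay her at least $t$. Then

$$\frac12<u_i(\pi)-u_i(\bar\pi)=\int_0^1\Big(\pi(A_t)-\frac{|A_t|}4\Big)\,dt .$$

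Hence some $A_t$ consists of a single outcome of probability greater than $3/4$. This outcome is the same for both players and is the best one for each. Any profile producing it is an equilibrium with gap $0$. ∎

## 3 Determining a lower bound for the Pareto gap

In this section $\mathcal E$ is an arbitrary extension, not necessarily permissible. For a lottery $\pi$ put

$$x=\sum_{i,j}(-1)^i\pi_{ij},\qquad z=\sum_{i,j}(-1)^{i+j}\pi_{ij}.$$

Their values at $P(\mu,\nu)$ are written $x(\mu,\nu)$ and $z(\mu,\nu)$. Let $\mu_0$ be the fair mixture of $I$ and $iX$. We begin with the vector representation of quantum correlations, which goes back to Tsirelson [12].

**Lemma 1.** *There are vectors $\xi(\mu),\zeta(\nu)$ in the unit ball of $\mathbb R^{4k^2}$ such that $x(\mu,\nu)=\xi(\mu)\cdot\zeta(\nu)$ for all $\mu,\nu$. Moreover,*

$$x(\mu_0,\nu)=z(\mu_0,\nu)=z(\mu,\mu_0)=0. \tag{5}$$

*Proof.* Let $\Omega$ be a purification of the initial state of the qubits and ancillas. By (3),

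$$x(s,t)=\langle\Omega|A_s\otimes B_t|\Omega\rangle,\qquad A_s=s^\dagger(Y\otimes I)s,\quad B_t=t^\dagger(X\otimes I)t .$$

Use the real part of the inner product. The vectors $(A\otimes I)\Omega$, with $A$ Hermitian of size $2k$, form a real space of dimension at most $4k^2$. Let $\xi(s)=(A_s\otimes I)\Omega$, and let $\zeta(t)$ be the projection of $(I\otimes B_t)\Omega$ onto that space. For mixed strategies take averages.

The same formula holds for $z$, with $Z$ in place of $Y$ and $X$. Conjugation by $iX$ changes the signs of $Y$ and $Z$, which gives (5). ∎

A small gap forces a triangular sign pattern among these correlations.

**Lemma 2.** *Let $\varepsilon>\varepsilon(\mathcal E)$, let $N$ be a positive integer, and let $0<\eta\le1/(2N)$. Put $\delta=3\varepsilon/\eta$. There are mixed strategies $\mu_i^\pm,\nu_i^\pm$, $1\le i\le N$, such that the numbers $x^\pm_{ij}=x(\mu_i^\pm,\nu_j^\pm)$ satisfy*

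$$x^+_{ii}\ge1-\delta,\qquad x^-_{ii}\le-1+\delta, \tag{6}$$

$$(j-i)\,(x^+_{ij}-x^-_{ji})\ge-16\eta N\qquad\text{for all }i,j. \tag{7}$$

*Proof.* Put $c_i=(2i-N-1)/(2N)$ and $w_i=z-c_ix$. Then $|c_i|+\eta\le1/2$. For $\sigma=\pm1$, consider the game with payoffs

$$u_1=\tfrac12+\tfrac13(w_i+\sigma\eta x),\qquad u_2=\tfrac12+\tfrac13(-w_i+\sigma\eta x).$$

These lie in $[0,1]$. Choose an equilibrium $(\mu_i^\sigma,\nu_i^\sigma)$ with gap at most $\varepsilon$, and let $v_i^\sigma$ be the value of $w_i$ there. Since $|x|\le1$, the equilibrium inequalities imply

$$w_i(\mu,\nu_i^\sigma)\le v_i^\sigma+2\eta,\qquad w_i(\mu_i^\sigma,\nu)\ge v_i^\sigma-2\eta\qquad\text{for all }\mu,\nu. \tag{8}$$

Taking $\mu=\nu=\mu_0$ and using (5), we obtain $|v_i^\sigma|\le|c_i|+2\eta\le1-|c_i|$. Among lotteries with $x=\sigma$, the quantity $z$ takes every value in $[-1,1]$. One of them therefore has $w_i=v_i^\sigma$. It pays each player $\eta(1-\sigma x^\sigma_{ii})/3$ more than the equilibrium does. This proves (6).

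Applying (8) to $(\mu_i^+,\nu_i^-)$ and $(\mu_i^-,\nu_i^+)$ gives $|v_i^+-v_i^-|\le4\eta$. Since $w_i-w_j=(j-i)x/N$, the inequalities (8) also give

$$\frac{j-i}N\,x^+_{ij}\ge v_i^+-v_j^+-4\eta,\qquad \frac{i-j}N\,x^-_{ji}\ge v_j^--v_i^--4\eta .$$

Adding them proves (7). ∎

The next lemma shows that, in low dimension, this pattern keeps the diagonal away from $1$. Its last step is the trace inequality behind the Welch bound [13].

**Lemma 3.** *Let $N=32D$, and let $\alpha_i,\beta_i$, $1\le i\le N$, lie in the unit ball of $\mathbb R^D$. Suppose that $K_{ij}=\alpha_i\cdot\beta_j$ satisfies $K_{ii}\ge1-\delta$ and $(j-i)K_{ij}\ge-1/2$ for all $i,j$. Then $\delta\ge1/(8\sqrt D)$.*

*Proof.* Let $A$ and $B$ be the matrices with rows $(\alpha_i+\beta_i)/2$ and $(\alpha_i-\beta_i)/2$. The squared length of a row is at least $1-\delta$ in $A$ and at most $\delta/2$ in $B$. The symmetric and antisymmetric parts of $K$ are

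$$K^{\rm s}=AA^T-BB^T,\qquad K^{\rm a}=BA^T-AB^T .$$

For $i<j$, the assumptions on $K_{ij}$ and $K_{ji}$ read

$$K^{\rm s}_{ij}+K^{\rm a}_{ij}\ge-\frac1{2(j-i)},\qquad K^{\rm s}_{ij}-K^{\rm a}_{ij}\le\frac1{2(j-i)} .$$

Thus $|K^{\rm s}_{ij}|\le|K^{\rm a}_{ij}|+1/(2|i-j|)$ off the diagonal, while $|K^{\rm s}_{ii}|\le1$. In the Frobenius norm,

$$\|K^{\rm s}\|\le\|K^{\rm a}\|+\sqrt{N(1+\pi^2/12)}\le\|K^{\rm a}\|+\sqrt{2N}.$$

Put $a=\|AA^T\|$ and $b=\|BB^T\|$. Then $b\le\operatorname{tr}BB^T\le N\delta/2$. The Cauchy–Schwarz inequality gives $\|AB^T\|^2=\operatorname{tr}(A^TA\,B^TB)\le ab$. Therefore

$$a-b\le2\sqrt{ab}+\sqrt{2N}\le\frac a2+2b+\sqrt{2N},$$

so $a\le3N\delta+2\sqrt{2N}$.

The matrix $AA^T$ has rank at most $D$, whence $a\ge\operatorname{tr}(AA^T)/\sqrt D\ge N(1-\delta)/\sqrt D$. Dividing by $N=32D$ yields

$$\frac{1-\delta}{\sqrt D}\le3\delta+\frac1{2\sqrt D}.$$

Hence $4\delta\ge1/(2\sqrt D)$. ∎

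**Proposition 2.** *Every extension with ancilla dimension $k$ satisfies $\varepsilon(\mathcal E)\ge3\cdot10^{-6}/k^3$. If it has $n<\infty$ strategies, then also $\varepsilon(\mathcal E)\ge10^{-5}/n$.*

*Proof.* Fix $\varepsilon>\varepsilon(\mathcal E)$. For the first bound, apply Lemma 2 with $N=256k^2$ and $\eta=1/(16N)$. The vectors

$$\alpha_i=\tfrac1{\sqrt2}\big(\xi(\mu_i^+),-\zeta(\nu_i^-)\big),\qquad\beta_j=\tfrac1{\sqrt2}\big(\zeta(\nu_j^+),\xi(\mu_j^-)\big)$$

have products $(x^+_{ij}-x^-_{ji})/2$. They satisfy Lemma 3 with $D=8k^2$. Thus $\delta\ge1/(24k)$, and

$$\varepsilon=\frac{\eta\delta}3\ge\frac1{294912\,k^3}.$$

For the second bound we use the following fact about vectors in a unit ball:

$$v_1\cdot v_2,\ v_2\cdot v_3,\ v_3\cdot v_4\ge1-\gamma\quad\Longrightarrow\quad v_1\cdot v_4\ge1-9\gamma. \tag{9}$$

To see it, extend each vector to a unit vector by a new coordinate of its own. Then apply the triangle inequality and the identity $\|v-v'\|^2=2-2v\cdot v'$.

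Apply Lemma 2 with $N=2n+1$ and $\eta=1/(144N)$. By (6), for each $i$ some pure strategy $s$ has $x(s,\nu_i^+)\ge1-\delta$. Three indices $i<j<l$ share the same $s$. Applying (9) to

$$\xi(\mu_j^+),\quad\zeta(\nu_j^+),\quad\xi(s),\quad\zeta(\nu_i^+)$$

gives $x^+_{ji}\ge1-9\delta$. By (7) with $i$ and $j$ exchanged, $x^-_{ij}\ge1-9\delta-1/9$. The same bound holds for $x^-_{il}$ and $x^-_{jl}$. Now apply (9) to

$$\xi(\mu_j^-),\quad\zeta(\nu_l^-),\quad\xi(\mu_i^-),\quad\zeta(\nu_j^-).$$

We obtain $x^-_{jj}\ge-81\delta$, so (6) forces $\delta\ge1/82$. Since $n\ge2$,

$$\varepsilon\ge\frac1{35424(2n+1)}\ge\frac{10^{-5}}n .$$

Letting $\varepsilon$ decrease to $\varepsilon(\mathcal E)$ completes the proof. ∎

## 4 Permissible extensions attaining the bound

The extensions below resemble Nash's demand game [14]. One player offers a lottery, and the other names the offer that she accepts. Agreement produces approximately the offered lottery, and disagreement produces approximately $\bar\pi$. Allowing these errors lets many offers fit into a small ancilla. The main task is to give the errors signs that discourage deviation.

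Throughout, $\tau$ denotes the trace divided by the dimension. The ancillas are in the state $\Phi=k^{-1/2}\sum_j|jj\rangle$.

### 4.1 Strategies with keys

We use the quantum one-time pad [15], with the pad obtained by measuring the ancilla.

**Definition 5.** A *key* is a triple $L=(L_1,L_2,L_3)$ of commuting Hermitian involutions with $L_1L_2L_3=I$. Its *dual* is the key $L^*=(\overline{L_2},\overline{L_1},\overline{L_3})$, where the bar denotes complex conjugation. We write $\langle L,M\rangle=\kappa$ if $\tau(L_lM_l)=\kappa$ for all three values of $l$.

Componentwise tensor products and direct sums of keys are keys. Let $\Pi_0,\dots,\Pi_3$ project onto the joint eigenspaces of $L$ with signs $+++$, $+--$, $-+-$ and $--+$. With $(\sigma_0,\dots,\sigma_3)=(I,X,Y,Z)$ and $U\in\mathsf{SU}(2)$, define the unitary strategy

$$[U,L]=\sum_{g=0}^3U\sigma_g\otimes\Pi_g .$$

The trivial key $(I,I,I)$ gives $U\otimes I$.

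**Lemma 4.** *If $\langle L,M^*\rangle=\kappa$, then*

$$P([U,L],[U',M])=\kappa P_0(U,U')+(1-\kappa)\bar\pi .$$

*Proof.* By (3), the initial state of the qubits is

$$\rho=\tfrac14(I+X\otimes Y+Y\otimes X+Z\otimes Z).$$

Let $\Pi'_h$ be the projections of $M$. The vectors $(\Pi_g\otimes\Pi'_h)\Phi$ are orthogonal, with squared norms $\tau(\Pi_g\overline{\Pi'_h})$. After the ancillas are traced out, $\sigma_g\otimes\sigma_h$ is thus applied with this probability.

Conjugation by $\sigma_g$ multiplies $\sigma_l$ by the eigenvalue of $L_l$ on $\Pi_g$. The three nonconstant terms of $\rho$ are consequently multiplied by $\tau(L_1\overline{M_2})$, $\tau(L_2\overline{M_1})$ and $\tau(L_3\overline{M_3})$. All three equal $\kappa$. Hence $U\otimes U'$ acts on $\kappa\rho+(1-\kappa)I/4$. ∎

Every unitary $V$ on $\mathbb C^q$ defines a key $G(V)$ on $\mathbb C^4\otimes\mathbb C^q$ by

$$G_l(V)=\sum_{a=0}^3|a\rangle\langle a\oplus l|\otimes V^{\,a-(a\oplus l)},\qquad l=1,2,3,$$

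where $a\oplus l$ is the bitwise sum modulo $2$. Indeed, these are the permutations $a\mapsto a\oplus l$ conjugated by $\operatorname{diag}(I,V,V^2,V^3)$. We have $\tau(G_l(V))=0$, and $\tau(G_l(V)G_{l'}(V'))=0$ for $l\ne l'$. Moreover,

$$\tau\big(G_l(V)G_l(V')\big)=\frac14\sum_{a=0}^3\tau\big(V^{d_a}V'^{-d_a}\big),\qquad d_a=a-(a\oplus l)\in\{\pm1,\pm2,\pm3\}. \tag{10}$$

The next lemma combines the cubic phases of Alltop [16] with an idea of Wocjan and Beth [17], who build unbiased bases from lines of different directions.

**Lemma 5.** *Let $q$ be a power of $5$, and let $1\le B\le q(q-1)$. There are $B$ blocks, each of $q(q-1)$ keys on $\mathbb C^{4q}$, with the following property. For distinct members $G,G'$ and every $l$, the number $\tau(G_lG'_l)$ is zero within a block and has modulus at most $\sqrt B/q$ between blocks.*

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The sum $\sum_y\chi(f(y))$ vanishes if $f$ has degree $1$. By the standard evaluation of Gauss sums, it has modulus $\sqrt q$ if $f$ has degree $2$. Define

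$$T_a|y\rangle=|y+a\rangle,\qquad Q_{c,b}|y\rangle=\chi(cy^3+by^2)|y\rangle,\qquad (F_\theta)_{yy'}=\frac1q\sum_w\chi\big(\theta w^2+w(y-y')\big).$$

The matrix $F_\theta$ is the Fourier conjugate of $\operatorname{diag}(\chi(\theta w^2))$. It is unitary, and $F_\theta^\dagger F_{\theta'}=F_{\theta'-\theta}$. For $c\ne0$, let the block $(\theta,c)$ consist of the keys $G(V)$ with

$$V=F_\theta Q_{c,b}T_aQ_{c,b}^\dagger F_\theta^\dagger,\qquad a\ne0,\quad b\in\mathbb F_q .$$

Fix $d\in\{\pm1,\pm2,\pm3\}$ and put $e=da\ne0$. The operator $Q_{c,b}T_eQ_{c,b}^\dagger$ sends $|y\rangle$ to $\chi(\psi(y))|y+e\rangle$, where

$$\psi(y)=3ce\,y^2+(3ce^2+2be)\,y+ce^3+be^2$$

has degree $2$. Mark the data of a second operator by primes, and put $F=F_{\theta'-\theta}$. Then

$$\tau(V^dV'^{-d})=\frac1q\sum_{y,y'}\chi\big(\psi(y)-\psi'(y')\big)\,F_{yy'}\,\overline{F_{y+e,\,y'+e'}}. \tag{11}$$

Suppose that $\theta=\theta'$. Then $F=I$, and (11) vanishes unless $a=a'$. When $a=a'$, it vanishes for $c=c'$, $b\ne b'$, and it has modulus $q^{-1/2}$ for $c\ne c'$.

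Suppose that $\theta\ne\theta'$. Completing the square gives

$$F_{yy'}=\gamma\,q^{-1/2}\chi\Big(-\frac{(y-y')^2}{4(\theta'-\theta)}\Big),\qquad|\gamma|=1 .$$

The product of the last two factors in (11) is $q^{-1}$ times $\chi$ of an affine function of $y-y'$. Thus (11) is $q^{-2}$ times a product of two quadratic Gauss sums, and its modulus is $1/q$.

If $B\le q$, choose blocks with distinct $\theta$. If $B>q$, choose any $B$ blocks and note that $q^{-1/2}\le\sqrt B/q$. Formula (10) completes the proof. ∎

### 4.2 Ladders

The overlaps between blocks are small, but their signs are uncontrolled. We now impose an order on them.

**Definition 6.** A *ladder* of length $N$ and defect $\delta\in[0,1/2]$ is a family of keys $L^i,M^i$, $1\le i\le N$, for which all $K_{ij}=\langle L^i,M^j\rangle$ are defined and

$$K_{ii}=1-\delta,\qquad 0\le K_{ij}\le1-\delta\ \ (i<j),\qquad K_{ij}\le0\ \ (i>j). \tag{12}$$

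A single block of Lemma 5, with $L^i=M^i$, is a ladder of length $q(q-1)$ and defect $0$. To join blocks, we use the known fact that $B$ ordered items can be compared by inner products with a margin of order $1/\log B$ [18]. We prove the form that we need.

**Lemma 6.** *Let $h\ge1$ and $R\ge12h^3$ be integers. There are diagonal matrices $C_b,C'_b$, $0\le b<2^h$, of size $2R$ with diagonal entries $\pm1$, such that $\beta_{bb'}=\tau(C_bC'_{b'})$ is antisymmetric and $\beta_{bb'}\ge1/(2h)$ for $b<b'$.*

*Proof.* Write $b=b_1\dots b_h$ in binary. Choose a uniformly random position $t\in\{1,\dots,h\}$, and an independent uniform sign for each binary word. Let $f(b)$ be the sign of the word $b_1\dots b_{t-1}$, and let $f'(b)=(2b_t-1)f(b)$. The variable

$$\tfrac12\big(f(b)f'(b')-f'(b)f(b')\big)=f(b)f(b')(b'_t-b_t) \tag{13}$$

lies in $[-1,1]$. For $b<b'$ its mean is $1/h$, because only the first position at which the numbers differ contributes.

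Take $R$ independent samples. By Hoeffding's inequality [19], their average falls below $1/(2h)$ with probability at most $e^{-R/(8h^2)}<4^{-h}$. Some choice of samples therefore works for all pairs $b<b'$. Let each sample contribute the entries $f(b),-f'(b)$ to $C_b$, and the entries $f'(b),f(b)$ to $C'_b$. Then $\beta_{bb'}$ is the average of (13), which is antisymmetric. ∎

**Lemma 7.** *Let $q,B,h,R$ be as in Lemmas 5 and 6. Suppose that $B\le2^h$ and $\delta=4h\sqrt B/q\le1/2$. Then there is a ladder of length $Bq(q-1)$ and defect $\delta$ on $\mathbb C^{48Rq}$.*

*Proof.* List the keys $G^i$ of Lemma 5 block by block, and let $b(i)\in\{0,\dots,B-1\}$ be the block of $G^i$. Put $\lambda=3\delta/2$ and $\kappa=\sqrt B/q=\lambda/(6h)$. On $\mathbb C^2\otimes\mathbb C^{2R}\otimes\mathbb C^{4q}$ define

$$A^i_1=\sqrt{1-\lambda}\;Z\otimes I\otimes G^i_1+\sqrt\lambda\;X\otimes C_{b(i)}\otimes I,\qquad A^i_2=I\otimes I\otimes G^i_2,\qquad A_3^i=A_1^iA_2^i .$$

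The two summands of $A_1^i$ anticommute with each other and commute with $A_2^i$. Hence $A^i$ is a key. Define $A'^{\,i}$ in the same way with $C'$ in place of $C$.

Write $\gamma_l=\tau(G^i_lG^j_l)$ and $\beta=\beta_{b(i)b(j)}$. The three numbers $\tau(A^i_lA'^{\,j}_l)$ are

$$(1-\lambda)\gamma_1+\lambda\beta,\qquad\gamma_2,\qquad(1-\lambda)\gamma_3+\lambda\beta\gamma_2 .$$

Let $L^i$ be the direct sum of the three cyclic shifts of the triple $A^i$. Define $M^j$ from $A'^{\,j}$ likewise. Then $\langle L^i,M^j\rangle$ is defined and equals the average of these three numbers:

$$K_{ij}=\tfrac13\big(\lambda\beta+(1-\lambda)(\gamma_1+\gamma_3)+(1+\lambda\beta)\gamma_2\big).$$

Within a block we have $\beta=0$. There $K_{ii}=1-2\lambda/3=1-\delta$, and $K_{ij}=0$ for $i\ne j$. Between blocks,

$$|K_{ij}-\lambda\beta/3|\le\kappa\le\lambda|\beta|/3 .$$

Thus $K_{ij}$ is zero or has the sign of $j-i$, and $|K_{ij}|\le2\lambda/3=\delta\le1-\delta$. This proves (12). ∎

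### 4.3 The extension $\mathcal E_m$

Games that offer a large gain over $\bar\pi$ need a short ladder with a small defect. Games that offer a small gain need a long ladder, but tolerate a larger defect. We therefore combine ladders of several lengths.

Fix $m\ge5$ and put $r=10m+8$. Table 1 gives the parameters of the levels $\ell=0,\dots,m$.

| $q$ | $B$ | $h$ | $R$ | length $N_\ell$ | defect $\delta_\ell$ |
|---|---|---|---|---|---|
| $5^{10m-2\ell}$ | $5^{14\ell}$ | $33\ell$ | $5^{\ell+8}$ | $(1-1/q)\,5^{20m+10\ell}$ | $132\,\ell\,5^{9\ell-10m}$ |

*Table 1. Parameters of the ladder of level $\ell$.*

For $\ell\ge1$, the hypotheses of Lemma 7 follow from

$$5^{14}<2^{33},\qquad18\ell\le20m-1,\qquad12(33\ell)^3\le5^{\ell+8},\qquad132\,m\,5^{-m}\le\tfrac12 .$$

For $\ell=0$ we take a single block, tensored with an identity. In each case we obtain a ladder $L^{\ell,i},M^{\ell,i}$ with overlaps $K^\ell_{ij}$, in dimension $48Rq=48\cdot5^{r-\ell}$.

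Each player's ancilla is

$$\mathbb C^{20}\otimes\mathbb C^4\otimes\mathbb C^{48}\otimes(\mathbb C^5)^{\otimes(r+1)} .$$

Call the factors $\mathbb C^5$ the sites $0,\dots,r$. Let $e$ range over the twelve ordered pairs of distinct outcomes. We use three kinds of keys.

1. On $\mathbb C^{20}$, take thirteen mutually orthogonal keys $H^e$ and $H^0$ from one block of Lemma 5 with $q=5$.
2. On $\mathbb C^4$ and site $\ell$, take $\Theta^\ell=G(W)$. Here $W$ is the diagonal matrix of the five fifth roots of unity.
3. On $\mathbb C^{48}$ and sites $\ell+1,\dots,r$, place the ladder of level $\ell$.

With identities on the unused factors, define

$$L^{e,\ell,i}=H^e\otimes\Theta^\ell\otimes L^{\ell,i},\qquad M^{e,\ell,i}=H^e\otimes\Theta^\ell\otimes M^{\ell,i},\qquad L^0=H^0\otimes\Theta^0. \tag{14}$$

For $e=(o,o')$, let $\pi_{e,\ell,i}$ give probability $(i-1)/(N_\ell-1)$ to $o'$ and the rest to $o$. By (4), it equals $P_0(U_{e,\ell,i},I)$ for some $U_{e,\ell,i}$. The strategies of $\mathcal E_m$ are $I$, $iX$ and

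$$s_0=[I,L^0],\qquad p_{e,\ell,i}=[U_{e,\ell,i},L^{e,\ell,i}],\qquad a_{e,\ell,i}=[I,(M^{e,\ell,i})^*].$$

They stand for withdrawal, offer and acceptance. Since global phases do not affect lotteries, we may assume that they are distinct operators. The number of strategies and the ancilla dimension are

$$n_m=3+24\sum_{\ell=0}^mN_\ell\le25\cdot5^{30m},\qquad k_m=3840\cdot5^{10m+9}. \tag{15}$$

**Proposition 3.** *In $\mathcal E_m$, two classical strategies produce their classical outcome, and*

$$P(p_{e,\ell,i},a_{e,\ell,j})=P(a_{e,\ell,j},p_{e,\ell,i})^\top=K^\ell_{ij}\,\pi_{e,\ell,i}+(1-K^\ell_{ij})\,\bar\pi. \tag{16}$$

*Every other profile produces $\bar\pi$. The extension is permissible.*

*Proof.* Let $A,A'$ be keys from (14), with $L^0$ counted as level $0$. Their components are traceless, so they and their duals have overlap $0$ with the trivial key.

Suppose that their levels are $\ell<\ell'$. Every component of $A$ and $A^*$ has zero partial trace over site $\ell$, because $\tau(W^d)=0$ when $5\nmid d$. The keys $A'$ and $A'^*$ act trivially on that site. All overlaps between these keys and their duals therefore vanish across levels.

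At equal levels, the traces factor according to (14). We have $\langle\Theta^\ell,(\Theta^\ell)^*\rangle=0$. For the first two components this holds because the indices $l$ differ. For the third it follows from (10) and $\tau(W^{2d})=0$. Hence $\langle A,A'^*\rangle=0$. Also, $\langle A,A'\rangle=0$ if the factors $H$ differ, whereas $\langle L^{e,\ell,i},M^{e,\ell,j}\rangle=K^\ell_{ij}$. Taking the duals of both keys preserves their overlap, so Lemma 4 gives all the stated lotteries.

Let $f$ be the permutation of outcomes caused by swapping rows, columns, or both, and put $f'=\top\circ f\circ\top$. Let $\varphi_1,\varphi_2$ perform the corresponding swaps on the classical strategies and fix $s_0$. On the other strategies, keep $\ell,i$ unchanged and set

$$\varphi_1:\ p_e\mapsto p_{f(e)},\ \ a_e\mapsto a_{f'(e)},\qquad\qquad\varphi_2:\ a_e\mapsto a_{f(e)},\ \ p_e\mapsto p_{f'(e)} .$$

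The numbers $K^\ell_{ij}$ do not depend on $e$, and $f$ fixes $\bar\pi$. Thus $P(\varphi_1(s),\varphi_2(t))=f(P(s,t))$ for all $s,t$. The swapped game assigns to $f(o)$ the payoffs that $\Gamma$ assigns to $o$. Hence $(\varphi_1,\varphi_2)$ is a strong isomorphism. ∎

### 4.4 Nash equilibria

Call $d_i(\pi)=u_i(\pi)-u_i(\bar\pi)$ the *surplus* of player $i$.

**Lemma 8.** *In every game, $(s_0,s_0)$ is a Nash equilibrium of $\Gamma_{\mathcal E_m}$. Let $e=(o,o')$ satisfy $u_1(o)\le u_1(o')$. If $\pi=\pi_{e,\ell,j}$ gives both players a nonnegative surplus, then $(p_{e,\ell,j},a_{e,\ell,j})$ is also a Nash equilibrium.*

*Proof.* Every strategy produces $\bar\pi$ against $s_0$, which proves the first claim.

At the second profile the surpluses are $(1-\delta_\ell)d_1(\pi)\ge0$ and $(1-\delta_\ell)d_2(\pi)\ge0$. A deviation not covered by (16) gives surplus $0$. If player 2 moves to $a_{e,\ell,i}$, she obtains $K^\ell_{ji}d_2(\pi)\le(1-\delta_\ell)d_2(\pi)$.

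If player 1 moves to $p_{e,\ell,i}$, he obtains $K^\ell_{ij}d_1(\pi_{e,\ell,i})$. The second factor is nondecreasing in $i$. For $i>j$ it is nonnegative and $K^\ell_{ij}\le0$, so the product is at most $0$. For $i<j$ we have $0\le K^\ell_{ij}\le1-\delta_\ell$, so the product is at most $K^\ell_{ij}d_1(\pi)\le(1-\delta_\ell)d_1(\pi)$. ∎

**Example 2.** In the Prisoner's Dilemma with payoffs $5,3,1,0$, the lottery $\bar\pi$ pays $9/4$. Mutual cooperation has positive surplus for both players, and $\delta_0=0$. Hence $(3,3)$ is a pure equilibrium payoff in $\mathcal E_m$.

**Proposition 4.** *For $m\ge5$ and every $\Gamma$ with payoffs in $[0,1]$, the game $\Gamma_{\mathcal E_m}$ has a pure Nash equilibrium with Pareto gap at most $33\cdot5^{10-30m}$. At this equilibrium, each player receives at least the average of her four payoffs.*

*Proof.* Put $\eta=g_\Gamma(\bar\pi)$. If $\eta<1/N_m$, then $(s_0,s_0)$ suffices, since $1/N_m\le\frac54\,5^{-30m}$. Otherwise, let $\ell$ be the least level with $\eta\ge1/N_\ell$.

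Choose a lottery $\pi^*$ with $d_1(\pi^*),d_2(\pi^*)\ge\eta$. By the minimax theorem, some convex combination $d$ of $d_1$ and $d_2$ is at most $\eta$ on all lotteries. Then $d=\eta$ on every outcome in the support of $\pi^*$. The payoff pairs of these outcomes lie on a line. Without changing its payoffs, we may therefore assume that $\pi^*$ is supported on at most two of them.

Choose $e=(o,o')$ containing this support, with $u_1(o)\le u_1(o')$. Round $\pi^*$ to the nearest $\pi=\pi_{e,\ell,j}$. A pure outcome needs no rounding, so in every case $d(\pi)=\eta$. Each payoff changes by at most

$$\frac1{2(N_\ell-1)}\le\frac1{N_\ell}\le\eta .$$

Both surpluses thus remain nonnegative, and Lemma 8 applies.

At the resulting equilibrium, $d=(1-\delta_\ell)\eta$. Since $d\le\eta$ on all lotteries, its gap is at most $\delta_\ell\eta$. This is $0$ for $\ell=0$. For $\ell\ge1$ we have $\eta<1/N_{\ell-1}$, and Table 1 gives

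$$\delta_\ell\eta\le\frac{\delta_\ell}{N_{\ell-1}}\le165\,\ell\,5^{-\ell}\cdot5^{10-30m}\le33\cdot5^{10-30m}.\qquad∎$$

**Corollary 1.** *There is an absolute constant $C$ such that (1) holds for all $n\ge2$ and $k\ge1$.*

*Proof.* The lower bound follows from Proposition 2.

For the upper bound, take the largest $m\ge5$ with $25\cdot5^{30m}\le n$ and $k_m\le k$. One of these conditions fails for $m+1$. By (15), $5^{-30m}$ is therefore at most a constant multiple of $1/n+1/k^3$. Propositions 3 and 4 give the claim.

If there is no such $m$, then $1/n+1/k^3$ exceeds a positive absolute constant. In that case the classical set $\{I,iX\}$, which is permissible and has gap at most $1$, suffices. ∎

## 5 Conclusions

We have determined how much efficiency a single permissible EWL extension can guarantee for all $2\times2$ games with payoffs in $[0,1]$. Under the criterion of [5], the optimal Pareto gap is $1/2$. A four-strategy extension from that paper attains it, and neither more strategies nor ancillas improve on it.

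Among all permissible extensions with $n$ strategies and $k$-level ancillas, the optimal gap has order $1/n+1/k^3$. As $\varepsilon\to0$, a gap of $\varepsilon$ therefore requires on the order of $1/\varepsilon$ strategies and ancillas of dimension on the order of $\varepsilon^{-1/3}$. Both amounts suffice simultaneously. Because the lower bound does not use permissibility, invariance under isomorphisms costs at most a constant factor in the gap.

These results concern the best equilibrium, and the extensions $\mathcal E_m$ have inefficient equilibria as well. The constants in (1) have not been optimized, and our value of $C$ is very large. For the usual scheme without ancillas, we have shown only that the optimal gap lies between $3\cdot10^{-6}$ and $1/2$. We leave its exact value open.
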